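\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}
\title{Merging variables: a black-box search that beats enumeration on every satisfiable $k$-CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Merging variables beats enumeration}
\institute{}
\maketitle

\begin{abstract}
We show that a simple search heuristic, which only compares values of the objective function, solves $k$-SAT exponentially faster than enumeration in the worst case. The heuristic is an elitist (1+1) algorithm with restarts, built on Semenov's Merging Variables Principle. It never sees a clause. On every satisfiable $k$-CNF with $n$ variables, whatever the number and the weights of the clauses, it finds a solution after $O(2^{(1-c/k^3)n})$ evaluations on average, where $c>0$ is an absolute constant. With an exponential saving it also approximates the minimum falsified weight of any $k$-CNF within $1+\varepsilon$, and solves Max-$k$-SAT exactly when the optimum falsifies $O(n)$ clauses. The saving is due to merging. We construct satisfiable weighted 3-CNFs on which every comparison-based elitist (1+1) algorithm with Hamming neighborhoods needs $2^{(1-o(1))n}$ evaluations, under any choice of mutation strengths and any fixed restart schedule.
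\end{abstract}

\section{Basic notions and methods}

Let $X=\{x_1,\ldots,x_n\}$ be a set of Boolean variables, whose assignments form the hypercube $\{0,1\}^n$. We minimize pseudo-Boolean functions $f:\{0,1\}^n\to\mathbb R$. We write $f^{\#}$ for the minimum of $f$ and $\alpha^{\#}$ for a point that attains it. The expression $[P]$ equals $1$ if the statement $P$ is true and $0$ otherwise.

A \emph{weighted $k$-CNF} $C$ is a finite list of clauses with positive real weights $w_c$, each clause having at most $k$ literals over distinct variables. Let $f_C(\alpha)$ be the total weight of the clauses falsified by $\alpha$. Every sum of nonnegative functions of at most $k$ variables each has this form.

General-purpose heuristics, such as Hill Climbing and the (1+1)-Evolutionary Algorithm ((1+1)-EA), keep one current point and repeatedly mutate it. They are \emph{elitist}: they never move to a worse point. They are also \emph{comparison-based}: they only learn whether the new point is better than the current one, equally good, or worse. We measure running time by the number of evaluations of $f$.

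The worst-case guarantees for such heuristics are poor. The (1+1)-EA needs at most $n^n$ steps on average, and this is essentially tight \cite{DJW}. Semenov \cite{Semenov} contrasted this with the $2^n$ steps of blind sampling. He proposed the Merging Variables Principle (MVP), in which a group of variables is treated as one variable with a larger domain. For $r$ groups of sizes between $2$ and $l$ he obtained the bound $r^rl^n$, which still exceeds $2^n$.

For arbitrary $f$ nothing beats blind sampling by more than a constant factor, since the optimum may be the only point where $f$ is not constant. The substantial question concerns the functions $f_C$, which motivate \cite{Semenov}. Can a heuristic of this kind beat $2^n$ on \emph{all} satisfiable $k$-CNFs, and does merging help? The difficulty is that low values of $f_C$ need not indicate closeness to a solution.

\begin{example}\label{ex}
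Let $C=(\neg x_n)\wedge\bigwedge_{i<n}(\neg x_i\vee x_n)$, with unit weights. The only solution is $0^n$. The function $f_C$ equals $1$ on the whole half-cube $\alpha_n=1$, and just $n$ other points have value at most $1$. So the best of $2^{n/2}$ random points is, with overwhelming probability, a random point of this half-cube. If $x_n$ is frozen at $0$, however, then $f_C$ is exactly the distance to the solution.
\end{example}

We answer both parts of the question affirmatively. Theorem~\ref{main} shows that a two-stage search based on MVP solves every satisfiable weighted $k$-CNF in $O(2^{(1-c/k^3)n})$ evaluations. Theorem~\ref{lower} shows that elitist (1+1) search without merging admits no such bound, even for $k=3$.

We use three standard facts. Throughout, $U_q$ is a random subset of $X$ that contains each variable independently with probability $q$.

\begin{enumerate}[label=\alph*.]
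\item \emph{Harris' inequality} \cite{Harris}. If several events are all decreasing in the same independent real random variables, or all increasing in them, then the probability of their intersection is at least the product of their probabilities. In particular, for $q\le1/2$ and any family $\mathcal V$ of nonempty subsets of $X$,
\begin{equation}\label{harris}
\Pr\{\text{no }V\in\mathcal V\text{ lies in }U_q\}\ge\prod_{V\in\mathcal V}(1-q^{|V|})\ge\exp\Big(-2\sum_{V\in\mathcal V}q^{|V|}\Big).
\end{equation}
\item \emph{Chernoff's bound.} A binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.
\item \emph{Brouwer's theorem.} A continuous map of a compact box in Euclidean space into itself has a fixed point.
\end{enumerate}

\section{Nested Merging Variable Search (NMVS)}

Let $Y=\{y_1,\ldots,y_r\}$. A \emph{merging mapping} $\mu:X\to Y$ splits $X$ into the sets $X_j=\mu^{-1}(y_j)$. The values of the \emph{merged variable} $y_j$ are the assignments of $X_j$ \cite{Semenov}. In a \emph{random} merging mapping the images $\mu(x)$ are independent and uniform in $Y$. We allow empty sets $X_j$.

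\begin{definition}
A $j$-mutation of the current point $\alpha$ gives $y_1,\ldots,y_j$ fresh uniformly random values and leaves the other merged variables unchanged. The resulting point $\alpha'$ replaces $\alpha$ if $f(\alpha')\le f(\alpha)$.
\end{definition}

The algorithm has two positive integer parameters, $k$ and $r$. We call $r$ \emph{admissible} if $2^{28}k^3\le r\le n/50$, and we put
\[
d=2^{15}k^2,\qquad l=n/r,\qquad N=2^{\lceil 2l\rceil}.
\]
One iteration of NMVS is as follows.

\begin{enumerate}
\item[] \textbf{Input}: $k$, an admissible $r$, an oracle that compares values of $f$;
\item choose a uniformly random point $\alpha$ and a random merging mapping $\mu$;
\item perform $N$ consecutive $d$-mutations;
\item perform $N$ consecutive $1$-mutations;
\item[] \textbf{Output}: the current point $\alpha$.
\end{enumerate}

Iterations are repeated independently, and the best output is kept. One iteration takes $2N+1$ evaluations and polynomial space.

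Write $T=X_1\cup\cdots\cup X_d$. An iteration reaches $\alpha^{\#}$ if the initial point is correct outside $T$, step~2 ends at a point whose errors all lie in $X_1$, and step~3 removes these errors. So we must show that a point with errors only in $X_1$ has a fair chance to beat \emph{exponentially many} points with errors spread over $T$. By Example~\ref{ex}, this can be true only if $T$ avoids certain variables. The next section finds these variables and shows that there are few of them.

\section{Separating near points from far points}

We describe a point by its \emph{error set} $S\subseteq X$, the set of variables in which it differs from $\alpha^{\#}$. Let $A_c$ and $B_c$ consist of the variables of a clause $c$ whose literals are, respectively, true and false at $\alpha^{\#}$. The clause is falsified at $S$ exactly when $A_c\subseteq S$ and $B_c\cap S=\emptyset$. This suggests the following notion.

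\begin{definition}
A penalty of width $k$ is a finite sum
\[
u(S)=\sum_c w_cI_c(S),\qquad I_c(S)=[A_c\subseteq S,\ B_c\cap S=\emptyset],
\]
where $w_c>0$, the sets $A_c,B_c\subseteq X$ are disjoint, $A_c\ne\emptyset$, and $|A_c|+|B_c|\le k$. Its envelope is $\bar u(S)=\sum_c w_c[A_c\subseteq S]$.
\end{definition}

Note that $u(S)\le\bar u(S')$ whenever $S\subseteq S'$. In this section we fix a penalty $u$ of width $k$ and numbers
\[
\gamma=2^{-14},\qquad 0<p\le\frac1{8k},\qquad s=\frac{\gamma p}{k^2}.
\]
The sets $U_s$ will be the near points and the sets $U_p$ the far ones.

The weights $w_c$ may differ by arbitrary factors, and the clauses may overlap arbitrarily. We therefore pass to better behaved weights. For a vector $a=(a_c)\ge0$ and a set $V\subseteq X$ put
\begin{align*}
M(a)&=\sum_c a_cp^{|A_c|}, &
L_a(V)&=\sum_c a_cp^{|A_c|}\,|B_c\cap V|,\\
\Delta_a(V)&=\sum_{c:\,V\subseteq A_c}a_cp^{|A_c|-|V|}, &
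\kappa_c(a)&=L_a(A_c)+\sum_{\emptyset\ne V\subseteq A_c}\Delta_a(V).
\end{align*}
The function $L_a$ is additive in $V$. Informally, $\kappa_c(a)$ bounds the expected weight that is switched off or on when $A_c$ is added to $U_p$.

\begin{definition}
A vector $a\ge0$ is spread if $\kappa_c(a)\le1/8$ whenever $a_c>0$. For $\beta>0$, a spread vector is a $\beta$-equilibrium if $a_c\le\beta w_c$ for all $c$, with equality whenever $\kappa_c(a)<1/8$.
\end{definition}

\begin{lemma}\label{exists}
For every $\beta>0$ there is a $\beta$-equilibrium.
\end{lemma}
\begin{proof}
The formulas $a_c\mapsto\min\{\beta w_c,\max\{0,a_c+\frac18-\kappa_c(a)\}\}$ define a continuous map of the box $\prod_c[0,\beta w_c]$ into itself. At a fixed point, $\kappa_c(a)>1/8$ forces $a_c=0$, and $\kappa_c(a)<1/8$ forces $a_c=\beta w_c$. \qed
\end{proof}

If $M(a)$ is small at an equilibrium, then near points are often cheap.

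\begin{lemma}\label{near}
Let $M>0$, and let $a$ be a $\beta$-equilibrium with $M(a)\le M$. Then
\[
\Pr\{\bar u(U_s)\le2\gamma M/\beta\}\ge\tfrac12e^{-64\gamma M}.
\]
\end{lemma}
\begin{proof}
For nonempty $V$ put $b(V)=\Delta_a(V)+[\,|V|=1\,]L_a(V)$, so that $\kappa_c(a)=\sum_{\emptyset\ne V\subseteq A_c}b(V)$. Call $V$ \emph{heavy} if $b(V)\ge k^{-|V|}/16$. If $A_c$ has no heavy subset, then
\[
\kappa_c(a)\le\tfrac1{16}\big((1+1/k)^k-1\big)<\tfrac18,
\]
and so $a_c=\beta w_c$. Heavy sets are rare in $U_s$. Indeed, since $ks/p=\gamma/k$,
\begin{align*}
\sum_{V\text{ heavy}}s^{|V|}&\le16\sum_{V\ne\emptyset}b(V)(ks)^{|V|}\\
&=16\sum_c a_cp^{|A_c|}\Big((1+\gamma/k)^{|A_c|}-1+ks|B_c|\Big)\\
&\le16M(e^\gamma-1+\gamma p)\le32\gamma M.
\end{align*}
By \eqref{harris}, $U_s$ has no heavy subset with probability at least $e^{-64\gamma M}$.

Since all $A_c$ are nonempty, the variable $\zeta=\sum_c a_c[A_c\subseteq U_s]$ has mean at most $(s/p)M\le\gamma M$. Hence $\zeta\le2\gamma M$ with probability at least $1/2$. Both events are decreasing, so they occur together with probability at least $\frac12e^{-64\gamma M}$. When they do, $\beta\bar u(U_s)=\zeta\le2\gamma M$. \qed
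\end{proof}

If $M(a)$ is large, then far points are almost always expensive once a few variables are frozen.

\begin{lemma}\label{far}
Let $a$ be spread, $Z=\{x:L_a(\{x\})>1/8\}$ and $R=U_p\setminus Z$. Then $|Z|\le8kM(a)$ and
\[
\Pr\Big\{\sum_c a_cI_c(R)\le M(a)/4\Big\}\le e^{-M(a)/4}.
\]
\end{lemma}
\begin{proof}
The bound on $|Z|$ follows from $L_a(X)\le kM(a)$. Discard all $c$ with $a_c=0$. The remaining ones satisfy $L_a(A_c)\le1/8$, and hence $A_c\cap Z=\emptyset$.

Fix $\lambda\in[0,1]$. For a set $\mathcal C$ of indices $c$ define
\[
\xi_{\mathcal C}=\sum_{c\in\mathcal C}a_cI_c,\qquad
\Psi_{\mathcal C}=E\big[e^{-\lambda\xi_{\mathcal C}(R)}\big],\qquad
\nu_{\mathcal C}(S)=\frac{\Pr\{R=S\}\,e^{-\lambda\xi_{\mathcal C}(S)}}{\Psi_{\mathcal C}}.
\]
Thus $\nu_{\mathcal C}$ is a distribution on subsets $S$ of $X\setminus Z$. We first show by induction on $|\mathcal C|$ that
\begin{equation}\label{dom}
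\nu_{\mathcal C}\{V\subseteq S\}\le2p^{|V|}\quad\text{for all }V\subseteq X\setminus Z\text{ with }L_a(V)\le1/8.
\end{equation}
Let $\mathcal C'=\{c\in\mathcal C:B_c\cap V=\emptyset\}$. Then $\xi_{\mathcal C}(S\cup V)\ge\xi_{\mathcal C'}(S)$ for every $S$. Consequently,
\[
\nu_{\mathcal C}\{V\subseteq S\}=p^{|V|}\,\frac{E[e^{-\lambda\xi_{\mathcal C}(R\cup V)}]}{\Psi_{\mathcal C}}\le p^{|V|}\,\frac{\Psi_{\mathcal C'}}{\Psi_{\mathcal C}}.
\]
This settles the case $\mathcal C'=\mathcal C$, which includes $\mathcal C=\emptyset$. Otherwise we apply the induction hypothesis to $\mathcal C'$ and the sets $A_c$:
\[
\frac{\Psi_{\mathcal C}}{\Psi_{\mathcal C'}}=E_{\nu_{\mathcal C'}}\big[e^{-\lambda\xi_{\mathcal C\setminus\mathcal C'}}\big]\ge1-\sum_{c\in\mathcal C\setminus\mathcal C'}2a_cp^{|A_c|}\ge1-2L_a(V)\ge\frac12.
\]
So \eqref{dom} holds.

Now let $\xi,\Psi,\nu$ correspond to the set of all indices. Fix $c$ and put
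\[
\eta(S)=\sum_{c':\,A_{c'}\cap A_c\ne\emptyset}a_{c'}[A_{c'}\setminus A_c\subseteq S].
\]
If $I_{c'}(S)=0$ and $I_{c'}(S\cup A_c)=1$, then $A_{c'}$ meets $A_c$ and $A_{c'}\setminus A_c\subseteq S$. Hence $\xi(S\cup A_c)\le\xi(S)+\eta(S)$. For $S$ disjoint from $A_c\cup B_c$ we obtain
\[
\nu(S\cup A_c)\ge p^{|A_c|}e^{-\eta(S)}\nu(S)\ge p^{|A_c|}(1-\eta(S))\nu(S).
\]
By \eqref{dom} for singletons, $S$ meets $A_c\cup B_c$ with $\nu$-probability at most $2kp\le1/4$. By \eqref{dom} for the sets $A_{c'}\setminus A_c$, grouping the terms according to $V=A_{c'}\cap A_c$,
\[
E_\nu[\eta]\le2\sum_{\emptyset\ne V\subseteq A_c}\Delta_a(V)\le2\kappa_c(a)\le1/4.
\]
Summation over $S$ disjoint from $A_c\cup B_c$ therefore gives $\nu\{I_c=1\}\ge p^{|A_c|}/2$.

It follows that $-\frac{d}{d\lambda}\ln\Psi=E_\nu[\xi]\ge M(a)/2$ for all $\lambda\in[0,1]$. Integrating, we get $E[e^{-\xi(R)}]\le e^{-M(a)/2}$. Markov's inequality for $e^{-\xi(R)}$ finishes the proof. \qed
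\end{proof}

A suitable $\beta$ makes both lemmas applicable at once.

\begin{lemma}\label{threshold}
For every $M>0$ there are $t\ge0$ and $Z\subseteq X$ with $|Z|\le8kM$ such that:
\begin{enumerate}[label=\alph*.]
\item $\Pr\{\bar u(U_s)\le t/2\}\ge\frac12e^{-64\gamma M}$;
\item if $t>0$, then $\Pr\{U_p\cap Z=\emptyset,\ u(U_p)\le t\}\le e^{-M/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{exists}, choose a $2^i$-equilibrium $a^{(i)}$ for each integer $i$. Note that $M(a^{(i)})\to0$ as $i\to-\infty$.

Suppose that $M(a^{(i)})\le M$ for all $i$. Take $i$ so large that $2\gamma M/2^i$ is below every weight $w_c$. Then Lemma~\ref{near} gives the claim with $t=0$ and $Z=\emptyset$.

Otherwise $M(a^{(i)})\le M<M(a^{(i+1)})$ for some $i$. Put $\beta=2^i$ and $t=M/(8\beta)$. Since $2\gamma M/\beta\le t/2$, Lemma~\ref{near} gives part~a. Next, scale $a^{(i+1)}$ down to a vector $a$ with $M(a)=M$. This vector is spread, and $a_c\le2\beta w_c$. Take $Z$ and $R$ from Lemma~\ref{far}. The event in part~b implies that $R=U_p$ and $\sum_c a_cI_c(R)\le2\beta t=M/4$. So its probability is at most $e^{-M/4}$. \qed
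\end{proof}

\section{Combining MVP with elitist selection}

Let $f$ be any pseudo-Boolean function, and let $h(S)$ be the value of $f-f^{\#}$ at the point with error set $S$. The algorithm only needs $h$ to be close to a penalty on the subcube that it explores.

\begin{definition}
Given a penalty $u$ and a number $\rho\ge0$, a set $T\subseteq X$ is clean if $|h(S)-u(S)|\le\rho$ for all $S\subseteq T$.
\end{definition}

\begin{theorem}\label{general}
Let $u$ be a penalty of width $k$, let $\rho\ge0$, and let $r$ be admissible. Suppose that $U_{d/r}$ is clean with probability at least $\frac12e^{-l/64}$. Then one iteration of NMVS outputs a point of value at most $f^{\#}+3\rho$ with probability at least
\[
\frac N{64}\cdot2^{-n+0.4\,l}.
\]
\end{theorem}
\begin{proof}
Put $p=d/(2r)$. Then $kp\le2^{-14}$ and $s=\gamma p/k^2=1/r$. The sets $X_1$ and $T=X_1\cup\cdots\cup X_d$ are distributed as $U_s$ and $U_{2p}$, and a uniformly random subset of $T$ is distributed as $U_p$. Take $t$ and $Z$ from Lemma~\ref{threshold} with $M=8l$, so that $|Z|\le64kl$.

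We first estimate the probability of a favorable mapping $\mu$. Lemma~\ref{threshold}, inequality \eqref{harris}, the hypothesis and Markov's inequality give, in this order,
\begin{align*}
\Pr\{\bar u(X_1)\le t/2\}&\ge\tfrac12e^{-l/32}, &
\Pr\{T\cap Z=\emptyset\}&\ge e^{-4p|Z|}\ge e^{-l/64},\\
\Pr\{T\text{ is clean}\}&\ge\tfrac12e^{-l/64}, &
\Pr\{|X_1|\le2l\}&\ge\tfrac12.
\end{align*}
Each of these four events persists when a variable is moved to a set $X_j$ with a larger index. By Harris' inequality they hold together with probability at least $\frac18e^{-l/16}$.

Let $\theta$ be the fraction of subsets $S\subseteq T$ with $u(S)\le t$. We exclude three further events.
\begin{itemize}
\item $|X_1|<l/2$. By Chernoff's bound its probability is at most $e^{-l/8}$.
\item $|T\setminus X_1|<3l$. Its probability is at most $e^{-(d-1)l/8}\le e^{-l}$.
\item $t>0$, $T\cap Z=\emptyset$ and $\theta>1/(2N)$. For $t>0$, Lemma~\ref{threshold} bounds the mean of $\theta\cdot[T\cap Z=\emptyset]$ by $e^{-2l}$. So the probability is at most $2Ne^{-2l}\le4e^{-l/2}$.
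\end{itemize}
Since $l\ge50$, these three bounds sum to less than $\frac1{16}e^{-l/16}$. Call $\mu$ \emph{good} if the first four events hold and the last three fail. Then $\mu$ is good with probability at least $\frac1{16}e^{-l/16}$.

Fix a good $\mu$. With probability $2^{|T|-n}$ the initial point agrees with $\alpha^{\#}$ outside $T$, and we condition on this. Let $S_0$ be the error set of the initial point, and let $S_1,\ldots,S_N$ be those of the points generated in step~2. They are independent uniform subsets of $T$. Each lies in $X_1$ with probability $\pi=2^{|X_1|-|T|}$, and $N\pi\le2^{2l+1-3l}\le1$. If $S_i\subseteq X_1$, then
\begin{equation}\label{cheap}
h(S_i)\le\bar u(X_1)+\rho\le t/2+\rho.
\end{equation}

Suppose first that $t\le4\rho$. Some $S_i$ lies in $X_1$ with probability at least $1-(1-\pi)^N\ge N\pi/2$. In that case, by \eqref{cheap} and elitism, the output has value at most $f^{\#}+3\rho$.

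Suppose now that $t>4\rho$. Then $t>0$, so $\theta\le1/(2N)$. For $1\le i\le N$ consider the event that $S_i\subseteq X_1$ and $u(S_j)>t$ for all $j\in\{0,\ldots,N\}\setminus\{i\}$. These $N$ events are disjoint, and each has probability at least $\pi(1-N\theta)\ge\pi/2$. On the $i$-th event,
\[
h(S_i)\le t/2+\rho<t-\rho<h(S_j)\qquad\text{for all }j\ne i,
\]
so step~2 ends at $S_i$. Each mutation of step~3 then produces $\alpha^{\#}$ independently with probability $2^{-|X_1|}\ge1/N$. At least one of them does so with probability greater than $1/2$.

In both cases the iteration succeeds, given a good $\mu$, with probability at least
\[
2^{|T|-n}\cdot\frac{N\pi}4=\frac N4\,2^{|X_1|-n}\ge\frac N4\,2^{l/2-n}.
\]
It remains to multiply by $\frac1{16}e^{-l/16}$ and to note that $e^{-1/16}>2^{-0.1}$. \qed
\end{proof}

The main result follows by choosing $u$ and $\rho$.

\begin{theorem}\label{main}
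Let $r$ be admissible for $k$. In each of the following cases NMVS finds the stated point after at most $192\cdot2^{(1-0.4/r)n}$ evaluations on average.
\begin{enumerate}[label=\alph*.]
\item If $f=f_C$ for a weighted $k$-CNF $C$, it finds a point of value at most $(1+2^{18}k^3/r)f^{\#}$. In particular, with $r=2^{28}k^3$ it finds a satisfying assignment of every satisfiable weighted $k$-CNF.
\item If in addition the weights are integers and $r\ge2^{38}k^6f^{\#}/n$, it finds a global minimum.
\item If $f$ is any pseudo-Boolean function, at most $m$ pairs of variables share a monomial of its multilinear polynomial, $k=1$ and $r\ge2^{37}m/n$, it finds a global minimum.
\end{enumerate}
\end{theorem}
\begin{proof}
An iteration takes at most $3N$ evaluations. So it suffices to verify the hypothesis of Theorem~\ref{general} with a suitable $\rho$.

a. Let $u$ be the penalty formed by the clauses satisfied at $\alpha^{\#}$. Then $u(S)-h(S)$ is the weight of the clauses that are falsified at $\alpha^{\#}$ and have a variable in $S$. This quantity is nonnegative and nondecreasing in $S$, and its mean at $U_{d/r}$ is at most $kdf^{\#}/r$. With $\rho=2kdf^{\#}/r$, the set $U_{d/r}$ is therefore clean with probability at least $1/2$ (always, if $f^{\#}=0$). Finally, $3\rho\le2^{18}k^3f^{\#}/r$.

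b. Replace each clause $c$ by $w_c$ copies of weight $1$. Let $m_x$ be the number of clauses that contain the variable $x$ and are falsified at $\alpha^{\#}$. Since $h(\{x\})\ge0$, at least $m_x$ clauses have $A_c=\{x\}$. Mark $m_x$ of them, for each $x$. Let $u$ be the penalty formed by the unmarked clauses satisfied at $\alpha^{\#}$.

Define a graph $\Gamma$ on $X$ as follows. For each marked clause with $A_c=\{x\}$, join $x$ to all variables of $B_c$. Also join any two variables that share a clause falsified at $\alpha^{\#}$. Since $\sum_xm_x\le kf^{\#}$, the graph has at most $2k^2f^{\#}$ edges.

If $S$ is independent in $\Gamma$, it falsifies exactly $\sum_{x\in S}m_x$ marked clauses. It also satisfies exactly $\sum_{x\in S}m_x$ of the clauses falsified at $\alpha^{\#}$. Hence $h(S)=u(S)$, and independent sets are clean with $\rho=0$. By \eqref{harris}, $U_{d/r}$ is independent with probability at least $\exp(-4k^2f^{\#}d^2/r^2)\ge e^{-l/64}$.

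c. Join two variables if they share a monomial. For an independent set $S$ we have $h(S)=\sum_{x\in S}h(\{x\})$. As $h(\{x\})\ge0$, the right-hand side is a penalty of width $1$. Take $\rho=0$. By \eqref{harris}, $U_{d/r}$ is independent with probability at least $\exp(-2md^2/r^2)\ge e^{-l/64}$. \qed
\end{proof}

For $0<\varepsilon\le1$ and $r=\lceil2^{28}k^3/\varepsilon\rceil$, part~a gives a $(1+\varepsilon)$-approximation of the falsified weight in $O(2^{(1-c\varepsilon/k^3)n})$ evaluations, with an absolute $c>0$. When $n<50r$, blind sampling already meets this bound. Part~b gives an exponential saving for Max-$k$-SAT whenever $f^{\#}=O(n)$, however many clauses there are. If suitable $k$ and $r$ are unknown, one can interleave all choices at the cost of a factor $n^2$. Since only comparisons are used, the same points are found in the same time when $f$ is composed with an unknown strictly increasing function.

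\section{Elitist search without merging}

We now show that the saving disappears if mutations treat all variables alike.

\begin{definition}
A Hamming climber starts at a uniformly random point. At each step it chooses $q\in\{0,\ldots,n\}$, flips a uniformly random set of $q$ bits of the current point, and compares the result with the current point. It moves if the result is better, stays if it is worse, and decides freely in case of a tie. Its choices may be random and may depend on all earlier points and comparison outcomes of the run.
\end{definition}

This class contains randomized Hill Climbing, the (1+1)-EA with fixed, scheduled, success-based or heavy-tailed \cite{Fast} mutation rates, and reduced Variable Neighborhood Search (cf.~\cite{VNS}) over Hamming spheres. An iteration of NMVS would also belong to it if $\mu$ were drawn anew before each mutation.

The hard formulas are defined as follows. Let $n=2m+1$ and fix an integer $g\ge8$. For $j\le m$, \emph{pair} $j$ consists of the positions $2j-1$ and $2j$. It is a \emph{gate} if $g$ divides $j$. Let $\Sigma$ be the set of strings $\sigma\in\{0,1\}^{2m}$ that equal $11$ on every gate. For $\sigma\in\Sigma$, let $\mathrm{err}_j(\alpha)\in\{0,1,2\}$ count the positions of pair $j$ in which $\alpha$ differs from $\sigma$. Put $\mathrm{bin}(\alpha)=\sum_{i\le2m}2^{-i}\alpha_i$, $W=2^{2m+4}$ and
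\[
f_\sigma(\alpha)=\alpha_n+(1-\alpha_n)\sum_{j=1}^mW^{m-j}\Big(\mathrm{err}_j(\alpha)\big(1+\mathrm{bin}(\alpha)\big)+4\,[\mathrm{err}_j(\alpha)=1]\Big).
\]
Here $\mathrm{err}_j$ is a sum of two literals, and $[\mathrm{err}_j=1]$ is a sum of two products of two literals. So $f_\sigma$ is a positive combination of products of at most three literals. Thus $f_\sigma=f_C$ for a weighted 3-CNF $C$, whose only solution is $(\sigma,0)$.

A point is \emph{live} if $\alpha_n=0$ and it is not the solution. Its \emph{front} is the least $j$ with $\mathrm{err}_j(\alpha)>0$.

\begin{lemma}\label{order}
All points with $\alpha_n=1$ are equally good and are better than all live points. Of two live points, the one with the larger front is better. If both have front $j$, then $\mathrm{err}_j=2$ is better than $\mathrm{err}_j=1$. If $\mathrm{err}_j$ also agrees, the smaller value of $\mathrm{bin}$ is better.
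\end{lemma}
\begin{proof}
Points with $\alpha_n=1$ have value $1$. For a live point with front $j$, the factor of $W^{m-j}$ is $2+2\,\mathrm{bin}\in[2,4)$ if $\mathrm{err}_j=2$, and $5+\mathrm{bin}\in[5,6)$ if $\mathrm{err}_j=1$. For any point, the terms after the $j$-th sum to less than $6W^{m-j}/(W-1)<2^{-2m}W^{m-j}$. Distinct values of $\mathrm{bin}$ differ by at least $2^{-2m}$. All claims follow. \qed
\end{proof}

In particular, the front never decreases, and a climber that has left the live points never returns to them. Let $J$ be the set of fronts of the live current points in a run of any fixed length.

\begin{lemma}\label{fronts}
Let $\delta=4/\log_2(g/4)$. If $n$ is large enough in terms of $g$, then $\Pr\{|J|>\delta n\}\le2^{1-n}$ for every Hamming climber and every $\sigma\in\Sigma$.
\end{lemma}
\begin{proof}
We consider only steps made from live points whose front $j$ satisfies $\sqrt n<j\le m-g^2$. The \emph{prefix} consists of pairs $1,\ldots,j-1$. The \emph{window} consists of pairs $j,\ldots,j+g^2$. It has $v=2g^2+2$ positions and contains exactly $g$ gates after pair $j$.

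Call a step \emph{fatal} if it flips position $n$. After a fatal step the climber is never live again. A step that flips neither position $n$ nor a position of the prefix is \emph{single} if it flips exactly one position of the window, and \emph{multiple} if it flips at least two. All other steps leave the front and the bits of the window unchanged.

We use the following observation twice. Suppose that at every step, given the past, one kind of step is at most $\tau$ times as likely as another. Then, given the past, the next step of either kind exists and is of the first kind with probability at most $\tau$. To see this, sum over the time of that step.

\emph{Multiple steps.} Fix two positions $i\ne i'$ of the window and condition on $i$ being flipped. Among $i'$ and the $2j-2$ prefix positions, each is equally likely to be the only one flipped. So $i'$ is flipped and the prefix is untouched with probability at most $1/(2j-1)$. Also, $i$ is flipped with the same probability as position $n$. Hence a multiple step is at most $v^2/(2j-1)\le n^{-1/4}$ times as likely as a fatal one. Put $n_1=\lceil4n/\log_2n\rceil$. The probability of $n_1$ or more multiple steps is at most $n^{-n_1/4}\le2^{-n}$.

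\emph{Single steps from open points.} Call the current point \emph{open} if each of the $g$ gates after pair $j$ in the window contains a $1$. A single step from an open point is a \emph{push} if it flips a bit of pair $j$, and a \emph{drop} if it flips a $1$ in one of these gates. By symmetry, a push is at most $2/g$ times as likely as a drop.

By Lemma~\ref{order}, a single step at a position after pair $j$ is accepted if it turns this bit from $1$ to $0$, and rejected otherwise. So between two drops at the same position, a multiple step must restore the $1$. If there are fewer than $n_1$ multiple steps, there are thus at most $n+vn_1\le2n$ drops.

Put $n_2=\lceil3n/\log_2(g/4)\rceil$. If there are at most $2n$ drops and at least $n_2$ pushes, then $n_2$ of the first $2n+n_2$ steps of these two kinds are pushes. This has probability at most
\[
\binom{2n+n_2}{n_2}(2/g)^{n_2}\le2^{2n}(4/g)^{n_2}\le2^{-n}.
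\]

\emph{Single steps from other points.} If the current point is not open, some gate $j'$ with $j<j'\le j+g^2$ reads $00$, so $\mathrm{err}_{j'}=2$. By Lemma~\ref{order}, a single step in this gate is rejected, both before the front reaches $j'$ and when it equals $j'$. Hence the front cannot pass $j'$ before the next multiple step. In any period without multiple steps, single steps from points that are not open therefore advance the front at most $g^2$ times.

Altogether, with probability at least $1-2^{1-n}$,
\[
|J|\le\sqrt n+g^2+1+n_1+n_2+(n_1+1)g^2\le\delta n.
\]
The first three terms count the fronts outside the considered range and the last front. \qed
\end{proof}

\begin{theorem}\label{lower}
For every $\varepsilon>0$ there is $g$ such that the following holds for all sufficiently large odd $n$. Let $\sigma$ be uniform in $\Sigma$. For every Hamming climber and every $Q\ge1$, the solution of $f_\sigma$ is among the first $Q$ evaluated points with probability at most $Q\cdot2^{-(1-\varepsilon)n}$.
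\end{theorem}
\begin{proof}
Stop the run after $Q$ evaluations. Its \emph{record} consists of the set $J$ and the values of $\sigma$ on the pairs in $J$. The number of records with $|J|\le\delta n$ is at most $H=\sum_{i\le\delta n}\binom mi4^i$. Since $\delta\to0$ as $g\to\infty$, we can choose $g\ge3/\varepsilon$ so that $H\le2^{\varepsilon n/3}$ for large $n$. Then also $|\Sigma|\ge2^{n-1-\varepsilon n/3}$.

Fix all random bits of the climber, including those that determine the initial point and the mutations. We claim that the record determines the evaluated points up to and including the first evaluation of the solution. Indeed, the successive fronts are the elements of $J$ in increasing order. At a live point with front $j$, the record gives $\sigma$ on pair $j$, and the point itself gives $\sigma$ on all earlier pairs. By Lemma~\ref{order}, this decides the comparison with any point other than the solution, and shows whether the front advances. At a point with $\alpha_n=1$ such comparisons do not depend on $\sigma$ at all.

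Each record thus yields a list of at most $Q$ points. So at most $QH$ strings $\sigma$ are found in runs with $|J|\le\delta n$. Averaging over the random bits and using Lemma~\ref{fronts}, we bound the probability of success by
\[
QH/|\Sigma|+2^{1-n}\le Q\cdot2^{-(1-\varepsilon)n}
\]
for large $n$. \qed
\end{proof}

\begin{corollary}
Let $\varepsilon>0$ and let $n$ be odd and sufficiently large. Consider any sequence of independent runs of Hamming climbers whose lengths are fixed in advance (one infinite run is allowed). On some satisfiable weighted 3-CNF it needs at least $\frac14\,2^{(1-\varepsilon)n}$ evaluations on average.
\end{corollary}
\begin{proof}
Sum the bound of Theorem~\ref{lower} over the runs, cut off after a total of $\lfloor\frac12\,2^{(1-\varepsilon)n}\rfloor$ evaluations. The sum is at most $1/2$. Hence, for some $\sigma$, these evaluations all miss the solution with probability at least $1/2$. \qed
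\end{proof}

NMVS is also elitist and comparison-based, keeps one current point, and restarts at fixed times. It differs from these algorithms only in keeping one merging mapping throughout a run, and by Theorem~\ref{main} this gains an exponential factor.

\section{Related Work (briefly)}

Merging mappings and their use in local and evolutionary search come from Semenov \cite{Semenov}. Hirsch \cite{Hirsch} proved a bound $2^{cn}$ with $c<1$ for a GSAT-type local search on a class of formulas of linear size. We know of no earlier bound of this form for a comparison-based heuristic on all satisfiable $k$-CNFs.

The idea of sampling many points and searching only near the good ones is not ours. Lincoln and Yedidia \cite{LY} used it for random $k$-SAT and suggested it as a template for worst-case algorithms. The closest work is that of Le Gall and Tamaki \cite{LT}, who used it for Max-$k$-CSP. Their saving in the exponent is of order $\Delta^2n/(4^kk^2D)$. Here $\Delta$ measures the advantage of the optimum over a random point, and $D$ measures the irregularity of the variable degrees. Their result covers regular instances far from satisfiable, which ours solves only approximately. For satisfiable formulas, however, $D$ can be of order $n$, as in Example~\ref{ex}, and then their saving vanishes. Theorem~\ref{main} needs no regularity and depends polynomially on $k$. Buhrman et al.~\cite{Buhrman} showed that uniform sampling approximates the \emph{satisfied} weight within $1-\varepsilon$ faster than enumeration. That guarantee does not produce satisfying assignments.

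Algorithms that read the clauses are faster than NMVS. Already \cite{PPZ,Schoening} save $\Omega(n/k)$ in the exponent; see also \cite{CS} for sparse MaxSAT and \cite{After} for recent subexponential-time results. Moreover, with access to exact values one can interpolate $f_C$ from $O(n^k)$ evaluations. Our results concern what selection alone achieves.

Several ingredients of the proofs are borrowed. Freezing all but a random fraction of order $1/k$ of the variables is familiar from random restriction algorithms \cite{IMP}. Lemma~\ref{far} is in the spirit of the inequalities of Janson and Suen \cite{Janson90,Janson98}, and its induction follows that of the Local Lemma \cite{EL}. Codegree conditions like the one on $\Delta_a$ are standard in the container method \cite{ST}. Hamming climbers combine the unbiased model of Lehre and Witt \cite{LW} with the elitist model of Doerr and Lengler \cite{DL}. The functions $f_\sigma$ are assembled from the classical LeadingOnes, BinVal and trap functions (see \cite{DJW}).

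\section{Conclusion}

Merging variables turns an elitist comparison-based (1+1) search into a $k$-SAT algorithm that is exponentially faster than enumeration on every satisfiable formula. Without merging, such a search can be as slow as blind sampling, up to a subexponential factor.

The results are asymptotic. The constants are not optimized and are far too small to explain any experiment. We do not know whether the saving $n/k^3$ can be raised to $n/k$. The lower bound uses weights with $O(n^2)$ bits and does not cover restart rules that react to the comparisons. Extending it to unweighted formulas and to such rules remains open.

\end{document}
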